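# Some lower bounds for differential dynamic programming without a Cauchy point test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dogleg algorithms of A. Liao for discrete-time optimal control (DTOC) problems accept a differential dynamic programming (DDP) step only after comparing it with the Cauchy point. It is natural to ask whether this test can be replaced by a step length rule, or by the usual trust region tests applied to the DDP step itself.

In this paper we give lower bounds for both replacements. For every horizon $N\ge20$ we construct a polynomial problem with one control and five states per stage, whose objective is $\frac12\|x\|^2$ and whose DDP stage matrices all equal 1. From an open set of starting points, every choice of step lengths along the unshifted DDP curve that stays in the initial level set needs more than $3^{2^{N-15}}$ iterations to bring the gradient norm below 6. For problems with bounded derivatives we prove a matching bound $2^{O(2^N)}$ for DDP with eigenvalue shifts and backtracking, at fixed accuracy and initial gap. We also construct a smooth convex problem on which full DDP steps pass the usual trust region tests and converge to nonstationary points from an open set of starting points.

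## 1 Introduction

Methods for discrete-time optimal control (DTOC) problems are usually called efficient when one iteration costs $O(N)$ operations, where $N$ is the horizon. In this work we ask how the number of iterations depends on $N$. The problem is

$$\begin{array}{l}\min F:=\sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N)\\ y_{i+1}=T_i(y_i,x_i),\quad i=1,\ldots,N-1\\ y_1=\bar y_1,\end{array}\tag{P}$$

with states $y_i\in R^{n_y}$, controls $x_i\in R^{n_x}$ and twice continuously differentiable data.

The two classical local methods for (P) are differential dynamic programming (DDP) [10], [4] and the stagewise Newton method [13]. Coleman and Liao [3] embedded the second in a trust region method. A. Liao [6] globalized both by a modified dogleg algorithm, which accepts the local step only if it achieves a fixed fraction of the model decrease at the Cauchy point. Lemma 2.1 of [6] shows that the two local steps agree asymptotically when the limiting Hessian is positive definite. The concluding remarks of [6] propose carrying the approach over to stronger trust region algorithms, such as that of Moré and Sorensen [11].

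We show what is lost if the Cauchy point test is given up. Let $C_i$ be the matrix that DDP inverts at stage $i$.

1. With a step length along the usual DDP curve, the iteration count can be doubly exponential in $N$. This holds for all step lengths that keep the iterates in the initial level set, on a problem that Newton's method solves in one step. Since $C_i\equiv1$ on this problem, it holds for every rule that leaves $C_i=1$ unshifted (Theorem 2.3). Under derivative bounds this order of growth is exact (Corollary 2.5).
2. A method that accepts the full DDP step whenever the $C_i$ are positive definite, the step fits in the trust region and the reduction is as predicted, can converge to a nonstationary point of a convex problem (Theorem 3.2).
3. If such a method also requires $C_i\succeq I$, it can still need exponentially many iterations on a convex problem (Theorem 3.3).

Yakowitz and Rutherford [16] proved global convergence of DDP with a step length when the $C_i$ are positive definite. L.-Z. Liao and Shoemaker [7] showed that the $C_i$ can fail to be positive definite on a strictly convex problem, and introduced an adaptive shift. Theirs is the closest earlier example that we know. In our examples the $C_i$ are positive, so the difficulty is a different one. Numerical advantages of DDP over Newton's method are reported in [8]. More recently, Roulet et al. [14] gave complexity upper bounds for a regularized variant with linearized dynamics in the backward recursion, and Xu and Shames [15] proved global convergence of a filter variant.

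The lower bounds of Cartis, Gould and Toint [2], and the exponential bound of Jarre [5] for piecewise linear descent paths, come from difficult objective functions. In our main example the objective is trivial, and the difficulty lies in its representation by states. Newton's method with a line search is known to have nonstationary limits [1], [9], but with full steps this is impossible. We are not aware of an earlier doubly exponential iteration bound for DDP, or of an earlier nonstationary limit for its full steps.

Adding the accumulated cost to the state puts (P) in the form

$$\min L_N(y_N),\qquad y_{i+1}=T_i(y_i,x_i),\qquad y_1=\bar y_1,\tag{PP}$$

and does not change the DDP iterates. We use (P) for the examples and (PP) for the upper bound. We denote by $f(x)$ the objective after elimination of the states, by $g$ and $H$ its gradient and Hessian, and by $d_n=-H^{-1}g$ the Newton step. Subscripts index stages, superscripts index iterations, and $\|\cdot\|$ is the $l_2$ norm or the operator norm it induces.

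## 2 The DDP algorithm with a step length

In this section we recall the algorithm, describe the main example, and prove the lower and upper bounds.

### 2.1 The DDP algorithm and its globalizations

We state the algorithm in terms of Taylor polynomials. Constant terms are dropped throughout.

**Procedure 1** [one DDP step with shifts $\kappa_i$ and step length $s$]

**Step 1.** Calculate the states $y_i$ of the current control $x$. Let $V_N(\delta y)=Q_N^T\delta y+\frac12\delta y^TP_N\delta y$ be the second order Taylor polynomial of $L_N(y_N+\delta y)$.

**Step 2. For** $i=N-1,\ldots,1$ **do**

(i). Form the second order Taylor polynomial
$$m_i=E_i^T\delta y+D_i^T\delta x+\tfrac12\delta y^TA_i\delta y+\delta y^TB_i\delta x+\tfrac12\delta x^TC_i\delta x$$
of $L_i(y_i+\delta y,x_i+\delta x)+V_{i+1}\big(T_i(y_i+\delta y,x_i+\delta x)-y_{i+1}\big)$.

(ii). Put $\bar C_i=C_i+\kappa_iI$, $\ \alpha_i=-\bar C_i^{-1}D_i$ and $\beta_i=-\bar C_i^{-1}B_i^T$.

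(iii). Put $Q_i=E_i+B_i\alpha_i$, $\ P_i=A_i-B_i\bar C_i^{-1}B_i^T$ and $V_i(\delta y)=Q_i^T\delta y+\frac12\delta y^TP_i\delta y$.

**End**

**Step 3.** Put $y_1(s)=\bar y_1$. **For** $i=1,\ldots,N-1$ **do**
$$x_i(s)=x_i+s\alpha_i+\beta_i(y_i(s)-y_i),\qquad y_{i+1}(s)=T_i(y_i(s),x_i(s)).$$

**End**

We call $s\mapsto x(s)$ the DDP curve. The step used in [6] is $d_{ddp}=x(1)-x$. The reduction that the procedure predicts for this step is $\theta/2$, where
$$\theta=\sum_i\alpha_i^T\bar C_i\alpha_i .$$
The shift in Algorithm Dogleg-DDP1 of [6] is
$$\kappa_i=\max\{0,\ \delta_0-\lambda_{\min}(C_i)\}.\tag{1}$$
We assume $0<\delta_0\le1$; the experiments in [6] use $\delta_0=0.01$.

Let $\phi(d)=g^Td+\frac12d^THd$, and let the Cauchy point $d_c$ minimize $\phi$ along $-g$ within a trust region of radius $\Delta$. The *Cauchy point test* of [6] is
$$\phi(d)\le\nu\,\phi(d_c),\tag{2}$$
with a constant $0<\nu<1$. A step that fails it is replaced by $d_c$.

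All our examples use the following observation. If $T_i$ takes its values in a smooth surface, then $m_i$ depends on $V_{i+1}$ only through the restriction of $V_{i+1}$ to that surface, up to terms of order two.

### 2.2 The proposed example

**Example 1.** Let $N\ge20$ and $m=N-1$. The controls $x_1,\ldots,x_m$ are scalars. The state is $y=(p,r,t,u,v)$, and $\bar y_1=0$. Define
$$a_i=1\ \ (5\le i\le12),\qquad b_i=1\ \ (i=2\text{ or }13\le i\le m-2),\qquad c_i=1\ \ (13\le i\le m-1),$$
and let all other $a_i,b_i,c_i$ be zero. Put
$$\sigma_i(y)=u-pt+\tfrac12b_ip^2,\qquad \omega(y)=v+\tfrac12r^2 .$$
For $i<m$ the new state $y'=T_i(y,x)$ is
$$\begin{aligned}p'&=x+a_ip, & r'&=p, & t'&=c_ip+\sigma_i(y)+b_{i-1}\,p\,\omega(y),\\ u'&=p't'-\tfrac12b_{i+1}p'^2,\quad & v'&=-\tfrac12r'^2.\quad\end{aligned}$$
The costs are $L_i=\frac12x^2$ for $i<m$ and
$$L_m(y,x)=\tfrac12x^2+x\,\sigma_m(y)+\tfrac12x^2\omega(y).$$
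Finally, $T_m=0$ and $L_N=0$.

The data are polynomials of degree at most four, taken from a finite list that does not depend on $N$. Let $S_i=\{\sigma_i=\omega=0\}$, a surface with coordinates $(p,r,t)$. We have $\bar y_1\in S_1$, and $T_i$ maps into $S_{i+1}$ for $i<m$. Hence every trajectory satisfies $y_i\in S_i$ and $t_i=c_{i-1}r_i$ for $i\le m$, and
$$f(x)=\tfrac12\|x\|^2 .$$
There is no instability in the dynamics: a perturbation of any state has no effect ten stages later.

The stages play three roles. Stages $m-2,\ldots,13$ each roughly square a coefficient in the backward recursion. Stages $12,\ldots,4$ raise the result to about its tenth power. Stages 3 and 2 turn this number into curvature of the DDP curve, in a direction orthogonal to the gradient.

Theorem 2.3 below rests on two lemmas. The first solves the backward recursion.

**Lemma 2.1** *Apply Procedure 1 without shifts to Example 1 at any $x\in R^m$. Then $C_i=1$ for all $i$. With $q_{m+1}=1$ and $q_i=\alpha_iq_{i+1}$ we have*
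$$\alpha_i=\begin{cases}-x_i& i=1,2,3,\,m-1,\,m,\\ -x_i-q_{13}&4\le i\le12,\\ -x_i-q_{i+1}&13\le i\le m-2.\end{cases}\tag{3}$$
*If $y_i+\delta y\in S_i$, then $\beta_i\delta y=-q_{i+1}\ell_i$, where*
$$\ell_i=c_i\delta p+\delta p\,\delta t-\tfrac12b_i\delta p^2-\tfrac12b_{i-1}p_i\,\delta r^2\quad(i<m),\qquad \ell_m=\delta p\,\delta t-\tfrac12x_m\delta r^2.\tag{4}$$

**Proof.** Let $\hat\sigma_i$ and $\hat\omega$ be the linear parts of $\sigma_i(y_i+\delta y)$ and $\omega(y_i+\delta y)$. Define the linear forms
$$\ell_i=c_i\delta p+\hat\sigma_i+b_{i-1}p_i\hat\omega\quad(i<m),\qquad \ell_m=\hat\sigma_m+x_m\hat\omega .$$
The functions $\sigma_i$ and $\omega$ are quadratic and vanish on $S_i$. So, when $y_i+\delta y\in S_i$, we have exactly
$$\hat\sigma_i=\delta p\,\delta t-\tfrac12b_i\delta p^2,\qquad\hat\omega=-\tfrac12\delta r^2,$$
and the forms $\ell_i$ take the values (4).

We prove by backward induction that, on $S_i$ and up to terms of order three in $(\delta p,\delta r,\delta t)$,
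$$V_i=\gamma_i\,\delta p+q_i\,\delta p\,\delta t+\tfrac12\mu_i\,\delta r^2\tag{5}$$
for some numbers $\gamma_i$ and $\mu_i$. The essential point is that (5) has no term in $\delta p^2$.

The Taylor polynomial at the last control stage is
$$x_m\delta x+\tfrac12\delta x^2+\delta x\,\ell_m+x_m\sigma_m(y_m+\delta y)+\tfrac12x_m^2\,\omega(y_m+\delta y).$$
Thus $C_m=1$, $\alpha_m=-x_m$ and $\beta_m\delta y=-\ell_m$. On $S_m$ we get $V_m=-x_m\ell_m-\frac12\ell_m^2$. By (4) this has the form (5), with
$$\gamma_m=0,\qquad q_m=-x_m,\qquad\mu_m=q_m^2 .$$

Now let $i<m$ and assume (5) at $i+1$. To first order, the increments of $(p',r',t')$ are $(\delta x+a_i\delta p,\ \delta p,\ \ell_i)$, and the first two expressions are exact. Since $T_i$ maps into $S_{i+1}$,
$$m_i=x_i\delta x+\tfrac12\delta x^2+(\delta x+a_i\delta p)(\gamma_{i+1}+q_{i+1}\ell_i)+\tfrac12\mu_{i+1}\delta p^2 .$$
Therefore $C_i=1$, $\ \alpha_i=-x_i-\gamma_{i+1}$, $\ \beta_i\delta y=-q_{i+1}\ell_i$, and
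$$V_i=a_i\delta p\,(\gamma_{i+1}+q_{i+1}\ell_i)+\tfrac12\mu_{i+1}\delta p^2+q_i\ell_i-\tfrac12q_{i+1}^2\ell_i^2 .$$
We substitute (4) and use $a_ic_i=0$. This gives (5) with
$$\gamma_i=a_i\gamma_{i+1}+c_iq_i,\qquad\mu_i=-b_{i-1}p_iq_i,\tag{6}$$
provided that the coefficient of $\frac12\delta p^2$, namely
$$\mu_{i+1}-c_iq_{i+1}^2-b_i\alpha_iq_{i+1},\tag{7}$$
is zero. There are three cases.

- If $i=m-1$, then $c_i=1$, $b_i=0$ and $\mu_m=q_m^2$.
- If $i\le m-2$ and $b_i=0$, then $c_i=0$, and $\mu_{i+1}=0$ by (6).
- If $b_i=1$, then $p_{i+1}=x_i$, so $\mu_{i+1}=-x_iq_{i+1}$ and (7) equals $q_{i+1}(\gamma_{i+1}-c_iq_{i+1})$. For $i=2$ we have $c_2=0$ and $\gamma_3=0$. For $13\le i\le m-2$ we have $c_i=1$ and $\gamma_{i+1}=q_{i+1}$.

In each case (7) vanishes, which completes the induction. By (6), $\gamma_i=q_i$ for $13\le i\le m-1$, $\ \gamma_5=\cdots=\gamma_{12}=q_{13}$, and $\gamma_2=\gamma_3=\gamma_4=0$. This gives (3). □

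In particular, the shift (1) is never active on Example 1.

### 2.3 The lower bound

Put
$$J=3^{\,2^{N-15}},\qquad\rho(x)=\sqrt{x_2^2+x_3^2},$$
$$\Omega=\{x:\ |x_1|,\,|x_{m-1}|,\,|x_m|,\,\rho(x)\ge3,\ \text{ and }|x_i|\le6\text{ for }i\ne2,3\}.$$

**Lemma 2.2** *In Example 1, let $x\in\Omega$ and let $s$ be any real number with $\|x(s)\|\le J$. Then*
$$|s|\le J^{-4},\qquad\rho(x(s))\ge(1-J^{-4})\rho(x),\qquad|x_i(s)-x_i|\le J^{-1}\quad(i\ne2,3).$$

**Proof.** We first estimate the $q_i$. By (3), $|q_{m-1}|=|x_{m-1}x_m|\ge9$. By backward induction, for $13\le i\le m-2$,
$$|q_i|\ge|q_{i+1}|\,(|q_{i+1}|-6)\ge\tfrac13|q_{i+1}|^2 .$$
Thus the numbers $w_i=|q_i|/3$ satisfy $w_{m-1}\ge3$ and $w_i\ge w_{i+1}^2$. With $R=|q_{13}|$ it follows that
$$R\ge J\ge3^{32},\qquad\prod_{i=14}^{m-1}w_i\le w_{13}\le R,\qquad|\alpha_i|\le2R\quad(i\ge4).\tag{8}$$
Also $|q_4|\ge R(R/3)^9\ge R^9$.

Write $\xi_i=x_i(s)-x_i$, and let $\delta p_i,\delta r_i,\delta t_i$ be the corresponding changes of the states. Both trajectories lie on the surfaces $S_i$. So Lemma 2.1 gives
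$$\xi_i=s\alpha_i-q_{i+1}\ell_i,\qquad\delta t_i=c_{i-1}\delta r_i,$$
with $\ell_i$ as in (4). Since $q_3=-x_3q_4$, the first three stages give
$$\xi_1=-sx_1,\qquad\xi_2=-sx_2-\tfrac12q_4\xi_1^2\,x_3,\qquad\xi_3=-sx_3+\tfrac12q_4\xi_1^2\,x_2 .$$
Hence
$$\rho(x(s))^2=\rho(x)^2\left[(1-s)^2+\tfrac14q_4^2x_1^4s^4\right].\tag{9}$$
Therefore $R^9s^2\le\rho(x(s))\le J\le R$, so $|s|\le R^{-4}$. Together with (9) this proves the first two assertions. It also gives $|\xi_1|\le J^{-1}$.

For the other controls, define the nondecreasing sequence
$$e_{12}=18R|s|,\qquad e_i=6|q_{i+1}|\,e_{i-1}\quad(13\le i\le m).$$
By (8) and $|q_m|\le6$,
$$e_m\le18\cdot6^{m-11}\,3^{m-14}R^2|s|\le18^{N-11}R^2|s|\le R^3|s|\le J^{-1}.$$
Here we used $18^{N-11}\le3^{3(N-11)}\le J$, which holds for $N\ge20$.

For $4\le i\le12$ we have $\ell_i=0$, so $|\xi_i|\le2R|s|$. The changes $\delta p_{13}$ and $\delta r_{13}$ are sums of at most nine of these $\xi_i$, so both are bounded by $e_{12}$.

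Suppose that $i\ge13$ and $|\delta p_i|,|\delta r_i|\le e_{i-1}$. If $b_{i-1}=1$, then $|p_i|=|x_{i-1}|\le6$. Since $e_{i-1}\le1$, (4) gives $|\ell_i|\le\frac{11}2e_{i-1}$. Hence
$$|\xi_i|\le\left(\tfrac19+\tfrac{11}2|q_{i+1}|\right)e_{i-1}\le e_i .$$
For $i<m$ we have $\delta p_{i+1}=\xi_i$ and $\delta r_{i+1}=\delta p_i$, so the induction continues. Thus $|\xi_i|\le e_m\le J^{-1}$ for all $i\ge4$. □

**Theorem 2.3** *Consider Example 1, and let $x^1$ satisfy*
$$|x^1_i|\le5\ \text{ for all }i,\qquad|x^1_i|\ge4\ \text{ for }i=1,2,m-1,m.$$
*Let $x^{k+1}=x^k(s_k)$ be generated by Procedure 1, with arbitrary real step lengths $s_k$ and any shift rule that gives $\kappa_i=0$ when $C_i=1$. If $k\le J+1$ and $\|x^j\|\le J$ for all $j\le k$, then*
$$\|g^k\|\ge6,\qquad f(x^k)-\min f\ge18 .$$
*The condition on $\|x^j\|$ holds in particular if $f(x^j)\le f(x^1)$.*

**Proof.** By Lemma 2.1 no shift is used. We show by induction that $x^k\in\Omega$. Suppose that $x^1,\ldots,x^{k-1}\in\Omega$. By Lemma 2.2, each coordinate other than the second and third has moved by at most $(k-1)/J\le1$. Moreover,
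$$\rho(x^k)\ge4(1-J^{-4})^{J}\ge4(1-J^{-3})\ge3 .$$
So $x^k\in\Omega$, and $\|g^k\|^2=\|x^k\|^2\ge36$. Finally, $f(x^j)\le f(x^1)$ implies $\|x^j\|\le5\sqrt N\le J$. □

**Remark 1.** The theorem covers backtracking, exact global minimization along the curve, and step lengths planned in advance with full knowledge of the problem. A nonmonotone rule can escape the bound only by visiting a point of norm greater than $J$.

**Remark 2.** On Example 1 the Newton step leads to the minimizer. The algorithms of [6] are also fast. The model $\phi$ is exact, so their radius never decreases. If $\Delta_1>\|x^1\|$, then (2) gives $f(x^{k+1})\le(1-\nu)f(x^k)$ for every $N$.

**Remark 3.** Taking $s=1$ in Lemma 2.2 shows that $\|d_{ddp}-d_n\|=\|x(1)\|>J$ throughout $\Omega$. So the two steps can differ by a doubly exponential amount at distance 6 from a minimizer, although $H\equiv I$.

### 2.4 A matching upper bound

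We now show that the following standard method is never slower than this in order of growth.

**Algorithm 1.** At $x^k$, run Procedure 1 with the shift (1). Put $x^{k+1}=x^k(s)$, where $s$ is the first of $1,\frac12,\frac14,\ldots$ that satisfies $f(x^k(s))\le f(x^k)-s\theta/4$.

We say that a problem in the form (PP), with starting point $x^1$, has *derivative bound* $M\ge1$ if the following holds. The first and second derivatives of all $T_i$ and of $L_N$ have norm at most $M$ along the trajectory of every control within distance 1 of $\{x:f(x)\le f(x^1)\}$.

**Theorem 2.4** *Let the problem have derivative bound $M$, let $f$ be bounded below, and put $\Lambda=(6M^4/\delta_0)^{2^N}$. Then Algorithm 1 has at most*
$$\Lambda^{14}\,\big(f(x^1)-\inf f\big)\,\epsilon^{-2}$$
*iterations with $\|g^k\|\ge\epsilon$.*

**Proof.** Fix an iterate $x$. Put $K=6M^4/\delta_0$ and $R_i=\max\{1,\|P_i\|,\|Q_i\|\}$. We note that $\Lambda$ is at least $8/\delta_0$, $3M^3$, $2N$ and $NM^N$.

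The norms of $A_i,B_i,C_i$ are at most $2M^2R_{i+1}$, and those of $D_i,E_i$ are at most $MR_{i+1}$. Also $\|\bar C_i^{-1}\|\le1/\delta_0$ and $\|\bar C_i\|\le5M^2R_{i+1}$. Hence $R_i\le KR_{i+1}^2$. The numbers $K_i=KR_{i+1}$ therefore satisfy $6\le K_i\le K^{2^{N-i}}$, and
$$\prod_{i=1}^{N-1}K_i\le\Lambda,\qquad\|\alpha_i\|,\ \|\bar C_i\|\le K_i,\qquad M(1+\|\beta_i\|)\le\tfrac12K_i .$$
The vector $\alpha=(\alpha_1,\ldots,\alpha_{N-1})$ satisfies $\|\alpha\|\le\Lambda$ and $\theta\ge\delta_0\|\alpha\|^2$.

Let $d$ be a direction, and let $\delta y_i$ be the corresponding first order changes of the states. Since $Q_i=E_i+\beta_i^TD_i$, we have
$$Q_{i+1}^T\delta y_{i+1}=Q_i^T\delta y_i+D_i^T(d_i-\beta_i\delta y_i).$$
Summing over $i$ gives
$$g^Td=\sum_iD_i^T(d_i-\beta_i\delta y_i).\tag{10}$$
If $\|d\|=1$, then $\|\delta y_i\|\le NM^N\le\Lambda$. Also $\|D_i\|=\|\bar C_i\alpha_i\|\le\Lambda\|\alpha\|$. Thus
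$$\|g\|\le N\Lambda(1+\Lambda^2)\|\alpha\|\le\Lambda^4\|\alpha\|.\tag{11}$$
Let $\psi(s)=f(x(s))$. Taking $d=x'(0)$ in (10) gives $\psi'(0)=-\theta$.

Put $z_i(s)=(y_i(s),x_i(s))$ and $z_0=0$. As long as $\|x(s)-x\|\le1$, differentiation of Step 3 gives
$$\|z_i'\|\le\|\alpha\|+\tfrac12K_i\|z_{i-1}'\|,\qquad\|z_i''\|\le\tfrac12K_i\left(\|z_{i-1}''\|+\|z_{i-1}'\|^2\right).$$
By induction, $\|z_i'\|\le K_1\cdots K_i\|\alpha\|\le\Lambda\|\alpha\|$, and then $\|z_i''\|\le\Lambda^3\|\alpha\|^2$. In particular $\|x'(s)\|\le\Lambda^3$, so these estimates hold for all $0\le s\le\Lambda^{-5}$. On this interval,
$$|\psi''(s)|\le3M^3\Lambda^3\|\alpha\|^2\le\Lambda^4\|\alpha\|^2\le\Lambda^5\theta,$$
and so $\psi(s)\le\psi(0)-s\theta/2$. The accepted step length is therefore at least $\frac12\Lambda^{-5}$. By (11), the reduction in $f$ is at least
$$\tfrac18\Lambda^{-5}\delta_0\|\alpha\|^2\ge\Lambda^{-14}\|g\|^2 .$$
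The theorem follows by summing over the iterations. □

**Corollary 2.5** *Fix $\delta_0\in(0,1]$ and a sufficiently large $M$. Let $W(N)$ be the largest number of iterations that Algorithm 1 needs to reach $\|g\|\le1$, over all problems with horizon $N$, derivative bound $M$ and $f(x^1)-\inf f\le32$. Then*
$$\log_2\log_2W(N)=N+O(1).$$

**Proof.** Theorem 2.4 gives the upper bound. For the lower bound, apply Theorem 2.3 with $x^1=(4,4,0,\ldots,0,4,4)$, for which $f(x^1)=32$. When $\|x\|\le9$, the states of Example 1 satisfy $|p_i|,|r_i|,|t_i|\le27$, so $u_i$ and $v_i$ are bounded too. Hence the example has a derivative bound independent of $N$. □

## 3 The DDP algorithm with a trust region

A trust region method can avoid Theorem 2.3 by shifting the $C_i$ when the step is too long. In this section we show that the DDP step can also be much too short.

Fix $\Delta>0$ and $0<\zeta<1$. We call the unshifted step $d=d_{ddp}$ *acceptable* if

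(a) all $C_i$ are positive definite;

(b) $\|d\|\le\Delta$;

(c) $f(x)-f(x+d)\ge\theta/2$ and $f(x)-f(x+d)\ge-\zeta\phi(d)>0$.

The Moré–Sorensen algorithm uses a zero multiplier when the matrix is positive definite and the step fits in the region. Any adaptation to DDP that keeps this rule takes every acceptable step and does not reduce its radius, whether it applies the ratio test with threshold $\zeta$ to $\theta/2$ or to $-\phi(d)$. The same is true of Algorithm 1 of [6], with the step of Dogleg-DDP2, once the test (2) is removed.

We first compute the DDP step for a family of problems with two controls. Subscripts on $f$ denote partial derivatives.

**Lemma 3.1** *Let $f$ and $U$ be smooth functions on $R^2$, and let $w$ be the derivative of $U$ in its second argument. Consider (P) with $N=3$, state $y=(p,u)$, and*
$$T_1=(x_1,\tfrac12x_1^2),\qquad L_2=f(p,x_2)+U(p,x_2)\,(u-\tfrac12p^2),\qquad L_1=L_3=0,\quad T_2=0.$$
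*Its objective is $f$. Whenever $C_2$ and $C_1$ are nonzero, the unshifted procedure gives*
$$C_2=f_{22},\qquad\alpha_2=-\frac{f_2}{f_{22}},\qquad C_1=f_{11}-\frac{f_{12}^2}{f_{22}}+w\alpha_2,\qquad D_1=f_1+f_{12}\alpha_2,$$
*and the components of $d_{ddp}$ are*
$$d_1=-\frac{D_1}{C_1},\qquad d_2=-\frac{f_2+f_{12}d_1+\frac12wd_1^2}{f_{22}} .$$

**Proof.** Let $\hat\sigma$ be the linear part of $u-\frac12p^2$ at $y_2$. Then $C_2=f_{22}$, $D_2=f_2$ and $B_2^T\delta y=f_{12}\delta p+w\hat\sigma$. The image of $T_1$ is the parabola $u=\frac12p^2$, on which $\hat\sigma=\frac12\delta p^2$. On this parabola, up to terms of order three,
$$V_2=f_1\delta p+\tfrac12f_{11}\delta p^2+\alpha_2\left(f_{12}\delta p+\tfrac12w\,\delta p^2\right)-\frac{f_{12}^2}{2f_{22}}\delta p^2 .$$
This gives $D_1$ and $C_1$. Step 3 then gives $d_1$ and $d_2$. □

**Theorem 3.2** *There is a problem (P) with $N=3$, $n_x=1$, $n_y=2$, $C^\infty$ data and a convex coercive objective that has the following property. For all $\Delta>0$ and $0<\zeta<1$ there is an $\epsilon>0$ such that, from every starting point in $(0,\epsilon)\times(-\epsilon,\epsilon)$, all steps of the iteration $x^{k+1}=x^k+d^k_{ddp}$ are acceptable and $\{x^k\}$ converges to a point where $g=(2,0)^T$.*

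**Proof.** Write $x=(t,z)$, and put
$$f^0=2t+9t^2+t^4z+\tfrac12t^6z^2,\qquad\xi=1+t^2z,\qquad\eta=4+6t^2z .$$
Then $f^0_2=t^4\xi$, $\ f^0_{12}=t^3\eta$ and $f^0_{22}=t^6$. The determinant of the Hessian is $t^6(f^0_{11}-\eta^2)$. At the origin $f^0_{11}=18$ and $\eta^2=16$. Hence $f^0$ is convex on some ball $\|x\|\le3r$.

We extend $f^0$ as follows. Let $\chi$ be a smooth function equal to 1 for $\|x\|\le2r$ and to 0 for $\|x\|\ge3r$. Let $\Psi$ be a smooth convex function that vanishes on $(-\infty,r^2]$ and has $\Psi'>0$ on $(r^2,\infty)$. The Hessian of $\Psi(\|x\|^2)$ is at least $2\Psi'(\|x\|^2)I$. So, for a large constant $c$, the function
$$f=\chi f^0+c\,\Psi(\|x\|^2)$$
is convex and coercive. It equals $f^0$ for $\|x\|\le r$.

Next consider the following equation for $h$:
$$t^2h\,(f_{11}-\eta^2)+\frac{2\xi(\xi-t\eta h)}{h}=f_1-t\xi\eta.\tag{12}$$
At $t=0$ it reads $2/h=2$. By the implicit function theorem it has a smooth solution $h(t,z)$ near the origin, with $h(0,z)=1$. Choose $U\in C^\infty(R^2)$ so that, near the origin,
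$$w=\frac{\partial U}{\partial z}=-\frac{2(\xi-t\eta h)}{h^2}.\tag{13}$$
Our problem is that of Lemma 3.1 with these $f$ and $U$.

Let $t>0$ and $|z|$ be small. By Lemma 3.1,
$$C_2=t^6>0,\qquad\alpha_2=-\xi/t^2,\qquad t^2C_1=t^2(f_{11}-\eta^2)-w\xi=2+O(t)>0,$$
and $D_1=f_1-t\xi\eta$. Equation (12) says that $t^2hC_1=D_1$. Together with (13) this gives
$$d_1=-t^2h,\qquad d_2=-t^{-2}\left(\xi-t\eta h+\tfrac12wh^2\right)=0 .$$
Moreover, uniformly in $z$,
$$\theta=t^2\xi^2+t^2hD_1=3t^2+O(t^3),$$
while $f(x)-f(x+d)$ and $-\phi(d)$ both equal $2t^2+O(t^3)$.

So for small $\epsilon<\frac12$ the step is acceptable, and $\frac12\le h\le2$, throughout $(0,\epsilon)\times(-\epsilon,\epsilon)$. The iteration is $(t,z)\mapsto(t-t^2h,z)$. It maps this rectangle into itself, and $t$ decreases to 0. At the limit $(0,z)$ the gradient is $(2,0)^T$. □

**Remark 4.** Full Newton steps cannot behave in this way, because $g=-Hd_n$. In Theorem 3.2 the Hessian is positive definite at every iterate (for small $\epsilon$), and $\|d_n^k\|\ge\|g^k\|/\|H^k\|$ stays away from zero. Thus
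$$\|d^k_{ddp}-d^k_n\|\,/\,\|d^k_{ddp}\|\to\infty .$$
Lemma 2.1 of [6] states that this ratio tends to zero if $H$ is positive definite at the limit. That hypothesis cannot be weakened to semidefiniteness, even for convex $f$.

In Theorem 3.2 we have $C_2\to0$, which the shift (1) would detect. The next result shows that a threshold on the $C_i$ still allows an exponentially long stall.

**Theorem 3.3** *For every $N\ge4$ there is a problem (P) with $n_x=1$, $n_y=2$, $C^\infty$ data, a convex objective and starting point $x^1=0$ that has the following properties. The derivative bound, $\sup\|H\|$ and $f(x^1)-\inf f$ are bounded independently of $N$. If $\Delta\ge2^{-(2N-5)/3}$, then for all $k\le2^{(2N-5)/3}$ the $k$-th step of the iteration $x^{k+1}=x^k+d^k_{ddp}$ is acceptable, all its $C_i$ are at least 1, and $\|g^k\|\ge1$.*

**Proof.** Let $m=N-1$, $\tau=2^{-m/3}$ and $y=(p,u)$. Let $L_1$ be a fixed smooth coercive function of $x_1$ with $0\le L_1''\le1$ and $L_1=-x_1$ for $x_1\le2$. Put
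$$T_1=(x,\tfrac12x^2),\qquad T_2=(x,\,u-\tfrac12p^2),\qquad T_i=(x,\tfrac12u)\quad(i\ge3),$$
$$L_2=\tfrac12(x-\tau)^2,\qquad L_i=\tfrac12(x-4p)^2\quad(3\le i<m),\qquad L_m=\tfrac12(x-4p)^2+u\sin x,$$
and $L_N=0$. On every trajectory $u_i=0$ for $i\ge3$. Hence
$$f=L_1(x_1)+\tfrac12(x_2-\tau)^2+\tfrac12\sum_{i=3}^m(x_i-4x_{i-1})^2 .$$
This function is convex, $\|H\|\le25$, and $f(0)-\inf f$ is bounded. Within distance 1 of the level set, the quantities $x_1$, $x_2$ and $x_i-4x_{i-1}$ are bounded independently of $N$. This gives the derivative bound.

Consider a point $x=(x_1,0,\ldots,0)$ with $0\le x_1\le1$. At stage $m$ we find
$$C_m=1,\qquad\alpha_m=0,\qquad V_m=4\,\delta p\,\delta u-\tfrac12\delta u^2.$$
Suppose that $3\le i<m$ and that $V_{i+1}$ is $G\,\delta p\,\delta u$ plus a multiple of $\delta u^2$. Up to a multiple of $\delta u^2$,
$$m_i=\tfrac12(\delta x-4\delta p)^2+\tfrac12G\,\delta x\,\delta u .$$
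So $C_i=1$, $\alpha_i=0$, and $V_i$ has the same form with $2G$ in place of $G$. The coefficient in $V_3$ is therefore $G=2^{m-1}=1/(2\tau^3)$.

With $\hat\sigma$ as in Lemma 3.1, and up to a multiple of $\hat\sigma^2$,
$$m_2=-\tau\,\delta x+\tfrac12\delta x^2+G\,\delta x\,\hat\sigma .$$
Thus $C_2=1$, $\alpha_2=\tau$ and $\beta_2\delta y=-G\hat\sigma$. On the parabola, $V_2=\frac12\tau G\,\delta p^2$ to second order. It follows that
$$C_1=\tau G=\frac1{2\tau^2}\ge1,\qquad d_1=2\tau^2,\qquad d_2=\tau-\tfrac12Gd_1^2=0 .$$
The state $y_3$ does not change, so $d_i=0$ for $i\ge3$.

We have $\theta=3\tau^2$, while the actual reduction and $-\phi(d)$ both equal $2\tau^2$. So the step is acceptable. It only increases $x_1$ by $2\tau^2=2^{-(2N-5)/3}$. The argument can be repeated as long as $x_1\le1$, and at all these points the first component of $g$ is $-1$. □

The Cauchy point test detects both stalls. It is standard that $-\phi(d_c)\ge\frac12\|g\|\min\{\Delta,\|g\|/\|H\|\}$. So, for fixed $\Delta$, the test (2) rejects the steps of Theorem 3.2 when $t$ is small, and those of Theorem 3.3 when $N$ is large.

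## 4 Concluding remarks

We have shown that the Cauchy point test in the dogleg-DDP algorithms of [6] cannot simply be exchanged for the other usual safeguards. With eigenvalue shifts and backtracking in its place, the worst-case iteration count under fixed derivative bounds, accuracy and initial gap is $2^{\Theta(2^N)}$. No other monotone choice of step lengths along the DDP curve improves this order. The direct adaptation of the Moré–Sorensen rule to DDP can converge to a nonstationary point of a convex problem. A globally convergent extension of the kind proposed in [6] must therefore reject or modify some steps that satisfy (a)–(c).

Our results concern the worst case. The examples use redundant states and exact cancellations, and we do not claim that they persist under perturbation of the data. They also depend on the fact that DDP weights the second derivatives of $T_i$ by $Q_{i+1}$, rather than by the adjoint vector used in the stagewise Newton method. They give no lower bound for variants that omit these derivatives, as in [14], or use an adjoint vector, as in [15].
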